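# An Elementary Proof of Asymptotic Normality in Partially Linear Models With Missing Covariates

Claude

*Autonomous unpublished manuscript*

Liang, Wang, Robins, and Carroll (2004) estimated $\beta$ in the model $Y=X^T\beta+\nu(Z)+\epsilon$ when $X$ is missing at random. They sketched a proof of asymptotic normality from general semiparametric theory and assumed uniform rates for four local linear regressions. We give a direct proof for the same estimator, using one algebraic identity and one second-moment lemma. We work under their listed conditions, including compact support for $(Y,Z)$, and specify the regularity that they leave implicit: a bound on the bivariate kernel and a lower bound on the smoothed densities. When the selection probability is known, no convergence rate for the regressions has to be assumed. The proof extends to any selection probability estimate that has uniform error $o_p(n^{-1/4})$ and does not use the values of $X$, provided that the augmentation term converges at rate $n^{-1/4}$. An example shows that the restriction concerning $X$ cannot be dropped.

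KEY WORDS: Estimating equation; Inverse probability weighting; Local linear regression; Missing at random; Stochastic equicontinuity; U-statistic.

## 1. INTRODUCTION

The partially linear model

$$Y=X^T\beta+\nu(Z)+\epsilon,\qquad E(\epsilon|X,Z)=0,\tag{1}$$

describes the effect of a vector $X$ on a response $Y$ while adjusting for a scalar $Z$ through an unknown smooth function. Kernel estimation of $\beta$ from complete data goes back to Robinson (1988) and Speckman (1988). Liang, Wang, Robins, and Carroll (2004), hereafter LWRC, allowed $X$ to be missing at random. They combined the augmented estimating equations of Robins, Rotnitzky, and Zhao (1994) with the weighted local linear smoother of Wang, Wang, Gutierrez, and Carroll (1998). Their main result, theorem 1, gives the normal limit of the resulting estimator.

The difficulty in that theorem is that the nuisance regressions are fitted to the same observations that enter the estimating equation. LWRC assume uniform convergence rates for these regressions, linearize the equation with Fréchet derivatives, and appeal to lemma 5.1 of Newey (1994). That lemma takes the negligibility of the linear term, or stochastic equicontinuity, as a hypothesis, and their sketch asserts it without calculation.

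In this article we prove the theorem, including that step, using only textbook inequalities and the central limit theorem. Three observations make the proof short.

1. The estimating function is bilinear in the errors of the two univariate fits, so it can be multiplied out exactly.
2. If each local fit is centered at its population least squares version, then its linear contribution is a double sum with mean 0 in each index. One variance calculation handles all four regressions.
3. The bias of the bivariate fits can be left inside the estimating function, where it is multiplied by a variable with conditional mean 0. It therefore needs no rate.

Section 2 recalls the estimator. Section 3 states the results and relates the proof to earlier arguments, and Section 4 comments on its scope. All proofs are in the Appendix.

## 2. THE MODEL AND ESTIMATORS

Let $O_i=(Y_i,X_i,Z_i,\delta_i)$, $i=1,\dots,n$, be iid, where $\delta$ indicates that $X$ is observed. Missingness at random means that

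$$P(\delta=1|Y,X,Z)=\pi(Y,Z).\tag{2}$$

Thus the weight $w=\delta/\pi(Y,Z)$ satisfies $E(w|Y,X,Z)=1$. We write $P_n$ for the average over the sample.

Two smoothers are used. The first has regressor $T=Z$, kernel $K_T=K$, and bandwidth $H=h$. The second has regressor $T=(Y,Z)^T$, a bivariate density $K_T=K_2$ as kernel, and $H=\mathrm{diag}(\lambda_1,\lambda_2)$. In either case, the fit of a response $R$ at a point $t$ is the intercept $\alpha_0$ in the minimizer of

$$\sum_{j=1}^n w_jK_T\{H^{-1}(T_j-t)\}\{R_j-\alpha_0-\alpha_1^T(T_j-t)\}^2.\tag{3}$$

Vectors and matrices are fitted entry by entry. With $s$ denoting a trial value of $\beta$, the LWRC procedure is as follows.

*Step 1.* Fit $Y-X^Ts$ on $Z$ to get $\hat\nu(Z,s)$.

*Step 2.* Fit $X$ on $Z$ to get $\hat m$, an estimate of $m(Z)=E(X|Z)$.

*Step 3.* Fit $X$ and $XX^T$ on $(Y,Z)$ to get $\hat m_3$ and $\hat m_4$, and put

$$\hat\phi(s)=(\hat m_3-\hat m)\{Y-\hat\nu(Z,s)\}-(\hat m_4-\hat m\hat m_3^T)s.$$

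*Step 4.* Let $\hat\beta_{\rm all}$ be the root of

$$U(s)=P_n\big[w(X-\hat m)\{Y-X^Ts-\hat\nu(Z,s)\}+(1-w)\hat\phi(s)\big].\tag{4}$$

Using an estimate $\hat\pi$ in the weights of both (3) and (4) gives $\hat\beta_{\hat\pi,\rm all}$.

## 3. MAIN RESULTS

### 3.1 Asymptotic Results for $\hat\beta_{\rm all}$ and $\hat\beta_{\hat\pi,\rm all}$

Write $A^{\otimes2}=AA^T$ and

$$\tilde X=X-m(Z),\quad \Sigma_{X|Z}=E(\tilde X^{\otimes2}),\quad \phi=E(\tilde X\epsilon|Y,Z),\quad \psi=w\tilde X\epsilon+(1-w)\phi.$$

The first set of conditions is the part of the LWRC hypotheses that we use. Their remaining moment and differentiability requirements are not needed.

**Assumption 1.**

(a) $\Sigma_{X|Z}$ is positive definite.

(b) The bandwidths are nonrandom, with $h\asymp n^{-1/5}$ and $\lambda_1,\lambda_2\asymp n^{-1/6}$.

(c) The kernel $K$ is a symmetric, bounded, compactly supported density.

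(d) $(Y,Z)$ has compact support. For both choices of $T$, the density $f_T$ is bounded, and bounded away from 0, on its support.

(e) The functions $m$ and $\nu$ have bounded second derivatives on an interval containing the support of $Z$.

(f) $E(X|Y,Z)$ and $E(XX^T|Y,Z)$ are continuous on the support of $(Y,Z)$.

(g) The function $\pi$ is continuous and positive on that support.

LWRC also assume uniform rates for the fits, and they allow for further "suitable regularity conditions" that they do not list. In particular, they do not specify the bivariate kernel or the shape of the support. We replace these provisions by the following explicit one.

**Assumption 2.**

(a) The function $(1+|v|)^3K_2(v)$ is bounded and integrable.

(b) The densities remain bounded away from 0 after smoothing. That is, there is a $c_0>0$ such that, for both choices of $T$, all large $n$, and all $t$ in the support of $T$,

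$$\int K_T(v)f_T(t+Hv)\,dv\ge c_0.$$

*Remark 1.* Part (a) admits the Gaussian kernel and every bounded, compactly supported kernel. Part (b) follows from Assumption 1 in the usual settings. If the support is a rectangle and $K_2(v)=K(v_1)K(v_2)$, then at least a quarter of the kernel mass falls inside the support. Part (b) also holds if $K_2$ is bounded away from 0 near the origin and the support is connected and contains a cone of fixed size at each of its points. This covers convex sets and Lipschitz domains. Some link between kernel and support is needed for the estimator to exist: a kernel that vanishes near the axes leaves empty windows at a sharp corner pointing along an axis.

**Theorem 1.** *Under (1), (2), and Assumptions 1 and 2, $\hat\beta_{\rm all}$ is well defined with probability tending to 1, and*

$$\sqrt n(\hat\beta_{\rm all}-\beta)=\Sigma_{X|Z}^{-1}\,n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1).\tag{5}$$

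*Consequently, $\sqrt n(\hat\beta_{\rm all}-\beta)$ converges in distribution to $\mathrm{normal}(0,\Sigma_{X|Z}^{-1}C\Sigma_{X|Z}^{-1})$, where*

$$C=E\Big(\frac{\epsilon^2}{\pi}\tilde X^{\otimes2}\Big)-E\Big(\frac{1-\pi}{\pi}\phi^{\otimes2}\Big).$$

Sections A.1 and A.2 contain the whole proof. For estimated $\pi$, we retain two of the rate conditions of LWRC, the second in a weaker form.

**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that*

$$\max_i|\hat\pi(Y_i,Z_i)-\pi(Y_i,Z_i)|=o_p(n^{-1/4}),\qquad P_n|\hat\phi(\beta)-\phi|=O_p(n^{-1/4}),\tag{6}$$

*where $\hat\phi$ is computed with the estimated weights. If $\hat\pi$ depends on the data only through $(Y_i,Z_i,\delta_i)$, $i=1,\dots,n$, then (5) holds for $\hat\beta_{\hat\pi,\rm all}$.*

*Remark 2.* No smoothness or entropy condition is placed on $\hat\pi$. The second condition in (6) follows from the first if $E(X|Y,Z)$ and $E(XX^T|Y,Z)$ have bounded second derivatives on a convex set containing the support. The requirement that $\hat\pi$ not use the $X_i$ is met by any regression of $\delta$ on $(Y,Z)$. LWRC do not state it in their theorem 2, but it cannot be omitted here. These assertions are proved in Section A.3.

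### 3.2 Comparisons With Earlier Arguments

A completed version of the LWRC sketch would need Newey's lemma, uniform convergence theory such as that of Mack and Silverman (1982), and a proof of stochastic equicontinuity. The last does not follow from the rates and the form of the linearization, as the example in Section A.3 shows. Lemma 1 below takes the place of all three.

Later general methods offer other routes. Cross-fitting (Chernozhukov et al. 2018) removes the dependence between the fits and the estimating equation, but it changes the estimator. Chen, Syrgkanis, and Austern (2022) keep the full sample and derive stochastic equicontinuity from leave-one-out stability; see also Juergens (2026). To use their result here, one would still have to prove stability bounds and $o_p(n^{-1/4})$ rates for the weighted smoothers.

The closest antecedents of our proof are the direct U-statistic calculations of Robinson (1988), Powell, Stock, and Stoker (1989), and Newey and McFadden (1994, sec. 8), and those of Rothe and Firpo (2019) for doubly robust equations with leave-one-out local polynomial fits. Centering a kernel estimate at its smoothed target is also an established device (e.g., Cattaneo and Jansson 2018). The unbiasedness of the augmented equation for any fixed augmentation is due to Robins et al. (1994). Conditioning on weights that do not involve the incompletely observed variable, as we do for Theorem 2, is familiar from work on balancing weights (Hirshberg and Wager 2021). Our contribution is to combine these ideas so that the LWRC theorem reduces to a single elementary lemma.

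## 4. DISCUSSION

The proof shows that the two kinds of regression play different roles. The univariate fits need a rate, because the product of their errors enters (4). When $\pi$ is known, the bivariate fits need only be close to their own population versions and have bias tending to 0. This distinction is useful because LWRC assume one bounded derivative for the bivariate regressions, which gives a bias bound of order $n^{-1/6}$, whereas their argument calls for $o_p(n^{-1/4})$.

Assumption 2 is our reading of the unlisted regularity conditions of LWRC. We make no claim where it fails, as it can at a cusp of the support. We also do not treat data-driven bandwidths, the bootstrap, or clustered data.

## APPENDIX: PROOFS

Write $\|f\|_n=(P_n|f|^2)^{1/2}$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$, $i$, or $j$, and $n$ is taken to be large. We use Bernstein's inequality in the following form. A sum of independent mean-0 variables, each bounded in absolute value by $L$ and with total variance at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+2Lx/3)\}$.

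### A.1 A Lemma on the Weighted Smoother

Fix either choice of $T$, and let $N=n\det H$, so that $N\gtrsim n^{2/3}$. Put

$$v_{ij}=H^{-1}(T_j-T_i),\quad k_{ij}=K_T(v_{ij})/N,\quad \xi_{ij}=(1,v_{ij}^T)^T,\quad \kappa_{ij}=k_{ij}|\xi_{ij}|^2.$$

The bounds on the kernel and the density give

$$\kappa_{ij}\lesssim 1/N,\qquad E(\kappa_{ij}|O_i)+E(\kappa_{ij}|O_j)\lesssim1/n\quad(j\ne i),\tag{A.1}$$

and the first bound also holds for $j=i$.

Let $R$ be a scalar function of $(Y,X,Z)$ with $E(R^2|T)$ bounded, and let $g(T)=E(R|T)$. With $e$ the first coordinate vector, the fit (3) is

$$\hat g(T_i)=e^T\hat S_i^{-1}\sum_jw_jk_{ij}\xi_{ij}R_j,\qquad \hat S_i=\sum_jw_jk_{ij}\xi_{ij}^{\otimes2}.$$

Its population version is $\bar g(T_i)=e^T\theta_i$, where, for any $j\ne i$,

$$S_i=nE(k_{ij}\xi_{ij}^{\otimes2}|T_i),\qquad \theta_i=S_i^{-1}nE(k_{ij}\xi_{ij}R_j|T_i).$$

These are nonrandom functions of $T_i$.

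**Lemma 1.**

(a) *The function $\bar g$ is uniformly bounded. On the support of $T$, $\sup|\bar g-g|$ is $o(1)$ if $g$ is continuous, and is $O(|H|^2)$ if $g$ has bounded second derivatives on a convex set containing the support.*

(b) $\|\hat g-\bar g\|_n=o_p(n^{-1/4})$.

(c) *Let $u$ be a nonrandom function of $O$, possibly depending on $n$, with $E(u|T)=0$ and $Eu^2\lesssim1$. Then $P_n\{u(\hat g-\bar g)\}=o_p(n^{-1/2})$.*

*Proof.* (a) By Assumption 2, the measure $K_T(v)f_T(t+Hv)\,dv$ has a bounded density and gives mass at least $c_0/2$ to a fixed ball. For a unit vector $\alpha$ and small $\eta$, the part of this ball on which $|(1,v^T)\alpha|<\eta$ lies in a strip of width $O(\eta)$, uniformly in $\alpha$. For a small fixed $\eta$, that part has mass at most $c_0/4$, and so $\alpha^TS_i\alpha\ge\eta^2c_0/4$. Hence $S_i^{-1}$ and $\theta_i$ are uniformly bounded.

Least squares reproduces affine functions. Therefore, for any affine $l$ with $l(t)=g(t)$,

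$$|\bar g(t)-g(t)|\lesssim\int(1+|v|)K_T(v)\,|(g-l)(t+Hv)|\,f_T(t+Hv)\,dv.$$

For continuous $g$, take $l$ constant and use uniform continuity and dominated convergence. For twice differentiable $g$, take $l$ tangent to $g$ at $t$.

(b) Given $O_i$, the terms of $\hat S_i$ with $j\ne i$ are independent and have total mean $(1-1/n)S_i$. By (A.1), their entries have size $O(1/N)$ and total variance $O(1/N)$. The term $j=i$ is also $O(1/N)$. Bernstein's inequality bounds the probability of a deviation of $n^{-3/10}$ in any one entry by $2\exp(-cn^{1/15})$ for some $c>0$. Summing over $i$, we find that all $\hat S_i$ are invertible with probability tending to 1, and

$$\max_i|\hat S_i^{-1}-S_i^{-1}|=o_p(n^{-1/4}).\tag{A.2}$$

The error of the fit is exactly

$$\hat g(T_i)-\bar g(T_i)=e^T\hat S_i^{-1}B_i,\qquad B_i=\sum_jr_{ij},\qquad r_{ij}=w_jk_{ij}\xi_{ij}(R_j-\xi_{ij}^T\theta_i).$$

Here $|r_{ij}|\lesssim\kappa_{ij}(1+|R_j|)$. The definition of $\theta_i$ and (A.1) give, for $j\ne i$,

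$$E(r_{ij}|O_i)=0,\qquad E(|r_{ij}|^2|O_i)\lesssim(nN)^{-1},\qquad E|r_{ii}|^2\lesssim N^{-2}.\tag{A.3}$$

By conditional independence, $E|B_i|^2\lesssim1/N$. Thus $\|B\|_n=o_p(n^{-1/4})$, which with (A.2) proves (b).

(c) By (A.2) and the Cauchy–Schwarz inequality, replacing $\hat S_i^{-1}$ by $S_i^{-1}$ changes the average by at most $o_p(n^{-1/4})\|u\|_n\|B\|_n=o_p(n^{-1/2})$. What remains is

$$n^{-1}\sum_{i,j}q_{ij},\qquad q_{ij}=u_ie^TS_i^{-1}r_{ij}.\tag{A.4}$$

Because $E|q_{ii}|\lesssim1/N$, the diagonal contributes $O_p(1/N)$.

For $j\ne i$, we have $E(q_{ij}|O_i)=0$ by (A.3). We also have $E(q_{ij}|O_j)=0$, because $q_{ij}$ is $u_i$ times a function of $(T_i,O_j)$. Two off-diagonal terms are therefore uncorrelated unless they involve the same pair of observations, and

$$E\Big(\sum_{i\ne j}q_{ij}\Big)^2\le2n^2Eq_{12}^2\lesssim n/N.$$

Hence (A.4) is $O_p\{N^{-1}+(nN)^{-1/2}\}=o_p(n^{-1/2})$. ∎

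### A.2 Proof of Theorem 1

*The identity.* For $V=V(Y,X,Z)$, let $(\hat EV)_i$ be the bivariate fit at $(Y_i,Z_i)$ of the responses $V(Y_i,X_j,Z_i)$, $j=1,\dots,n$. Put

$$V^*=wV+(1-w)\hat EV.$$

Both $\hat E$ and $*$ are linear and leave constants unchanged, and any function of $(Y,Z)$, estimated or not, factors out of them. Steps 3 and 4 say that

$$U(s)=P_n[(X-\hat m)\{Y-X^Ts-\hat\nu(Z,s)\}]^*.$$

Let $a=\hat m-m$ and $b=\hat\nu(\cdot,\beta)-\nu$. Since $\hat\nu(\cdot,s)=\hat\nu(\cdot,\beta)-\hat m^T(s-\beta)$, multiplying out gives $U(s)=U(\beta)-J(s-\beta)$, where

$$
\begin{aligned}
U(\beta)&=P_n\{(\tilde X\epsilon)^*-a\epsilon^*-b\tilde X^*+ab\},\\
J&=P_n\{(\tilde X^{\otimes2})^*-a\tilde X^{*T}-\tilde X^*a^T+aa^T\}.
\end{aligned}\tag{A.5}
$$

*The univariate fits.* Apply Lemma 1 with $T=Z$ to $Y-X^T\beta$ and to the entries of $X$. The bias is a nonrandom function of $Z$ of size $O(n^{-2/5})$, so its average against $u$ has mean 0 and variance $o(1/n)$. Thus, for any $u$ as in Lemma 1(c),

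$$\|a\|_n+\|b\|_n=o_p(n^{-1/4}),\qquad |P_n(ua)|+|P_n(ub)|=o_p(n^{-1/2}).\tag{A.6}$$

*The bivariate fits.* Call $V$ *regular* if each of its entries is a fixed finite sum $\sum c(Y,Z)R$, with each $c$ bounded and each $R$ a function of $X$ for which $E(R^2|Y,Z)$ is bounded. For such $V$, we have $\hat EV=\sum c\hat g$ entrywise. Define

$$\bar EV=\sum c\bar g,\qquad V^\circ=wV+(1-w)\bar EV.$$

Then $V^\circ$ is a nonrandom function of $O$ with bounded second moment, and $E(V^\circ|Y,X,Z)=V$ whatever the bias of $\bar g$. Because $V^*-V^\circ=\sum(1-w)c(\hat g-\bar g)$, Lemma 1 with $u=(1-w)c$ gives

$$\|V^*-V^\circ\|_n=o_p(n^{-1/4}),\qquad P_n(V^*-V^\circ)=o_p(n^{-1/2}).\tag{A.7}$$

The variables $\tilde X$, $\epsilon$, and $\tilde X\epsilon$ are regular, with $R$ ranging over 1 and the entries of $X$ and $XX^T\beta$. Indeed, $E(|X|^2|Y,Z)$ is bounded by Assumption 1(f), and $X^T\beta=E(Y|X,Z)-\nu(Z)$ is bounded because $Y$ is. The corresponding regression functions $g$ are continuous.

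*The score.* Consider $U(\beta)$ in (A.5). By (A.6), (A.7), and the Cauchy–Schwarz inequality, we may drop $ab$ and replace every $*$ by $\circ$, at a cost of $o_p(n^{-1/2})$. Since $E(\epsilon^\circ|Z)=0$ and $E(\tilde X^\circ|Z)=0$, the two middle terms are then $o_p(n^{-1/2})$ by (A.6). Finally,

$$(\tilde X\epsilon)^\circ-\psi=(1-w)\{\bar E(\tilde X\epsilon)-\phi\}$$

has mean 0 and, by Lemma 1(a), variance $o(1)$. Therefore

$$U(\beta)=P_n\psi+o_p(n^{-1/2}).\tag{A.8}$$

*The slope.* The last three terms of $J$ have average $o_p(1)$. For the first term, split $\tilde X^{\otimes2}=V+W$, where $V=\tilde X^{\otimes2}I(|X|\le M)$ and $M\ge1$. The part $V$ is regular, so $P_nV^*\to EV$ in probability by the first part of (A.7) and Chebyshev's inequality.

Let $\rho(x)=|x|^2I(|x|>M)$. By (A.2), with probability tending to 1,

$$|W_i^*|\lesssim\rho(X_i)+\sum_j\kappa_{ij}\rho(X_j)\quad\text{for all } i.$$

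By (A.1), the right side has mean $\lesssim E\rho(X)$, with constants free of $M$. Letting $n\to\infty$ and then $M\to\infty$ shows that $J\to\Sigma_{X|Z}$ in probability.

*The limit.* Now $\hat\beta_{\rm all}-\beta=J^{-1}U(\beta)$, so (5) follows from (A.8). Write $\psi=\tilde X\epsilon+(w-1)(\tilde X\epsilon-\phi)$. Given $(Y,X,Z)$, the factor $w-1$ has mean 0 and variance $(1-\pi)/\pi$. Hence $E\psi=0$ and

$$E\psi^{\otimes2}=E\{(\tilde X\epsilon)^{\otimes2}\}+E\Big[\frac{1-\pi}{\pi}\{(\tilde X\epsilon)^{\otimes2}-\phi^{\otimes2}\}\Big]=C.$$

The central limit theorem completes the proof. ∎

### A.3 Proofs of Theorem 2 and Remark 2

The estimated weights are $(1+\tau_i)w_i$, where $\tau=\pi/\hat\pi-1$ and $\gamma=\max_i|\tau_i|=o_p(n^{-1/4})$.

*Lemma 1 holds with these weights.* Keep $S_i$, $\theta_i$, $r_{ij}$, and $q_{ij}$ as before. Three quantities in the proof change.

- The new $\hat S_i$ lies between $1-\gamma$ and $1+\gamma$ times the old one in the positive semidefinite order, so (A.2) persists.
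- The sum $B_i$ changes by at most $\gamma\sum_j|r_{ij}|$. From (A.3) and $E(|r_{ij}|\mid O_i)\lesssim1/n$ for $j\ne i$, we get $E(\sum_j|r_{ij}|)^2\lesssim1$. Thus $\|B\|_n=o_p(n^{-1/4})$ still holds.
- The average (A.4) changes by at most $\gamma n^{-1}\sum_j|\sum_iq_{ij}|$. Given $O_j$, the $q_{ij}$ with $i\ne j$ are independent with mean 0, so $E|\sum_iq_{ij}|\lesssim N^{-1/2}$. The change is $\gamma O_p(N^{-1/2})=o_p(n^{-1/2})$.

*One term is added to the score.* Repeat Section A.2 with the estimated weights in all fits and in $V^*$, keeping $V^\circ$ unchanged. For regular $V$,

$$V^*-V^\circ=(1-w)(\hat EV-\bar EV)+\tau w(V-\hat EV).$$

The new term has empirical norm $o_p(n^{-1/4})$. Thus (A.5), (A.6), the first part of (A.7), and the convergence of $J$ are unaffected. The only change is that (A.8) acquires the term $P_n[\tau w\{\tilde X\epsilon-\hat E(\tilde X\epsilon)\}]$. Moreover,

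$$P_n|\hat\phi(\beta)-\hat E(\tilde X\epsilon)|=P_n|ab-a\hat E\epsilon-b\hat E\tilde X|=o_p(n^{-1/4}).\tag{A.9}$$

By (6), we may therefore replace $\hat E(\tilde X\epsilon)$ by $\phi$ in the added term, obtaining

$$U(\beta)=P_n\psi+P_n\{\tau w(\tilde X\epsilon-\phi)\}+o_p(n^{-1/2}).\tag{A.10}$$

So far $\hat\pi$ may be any estimate satisfying (6). Suppose now that it is a function of the $(Y_i,Z_i,\delta_i)$, and condition on these variables. The $\tau_iw_i$ are then fixed. By (2), the $\tilde X_i\epsilon_i-\phi_i$ are independent with mean 0 and bounded variance. The second term of (A.10) thus has conditional second moment $\lesssim\gamma^2/n$, and so it is $o_p(n^{-1/2})$. This proves Theorem 2. ∎

*The rate for $\hat\phi$.* Under the smoothness condition in Remark 2, parts (a) and (b) of Lemma 1 give

$$\|\hat E(\tilde X\epsilon)-\phi\|_n=O(n^{-1/3})+o_p(n^{-1/4}).$$

Together with (A.9), which used only the first condition in (6), this gives the second.

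*An estimate that uses $X$.* Let $X$, $Y$, and $Z$ be independent and uniform on $[-1,1]$, let $\pi=1/2$, and use a product kernel. Then $\beta=0$, $\nu=m=\phi=0$, $\epsilon=Y$, and $\Sigma_{X|Z}=1/3$. Set

$$\hat\pi(Y_i,Z_i)=\frac{1}{2(1+n^{-1/3}X_iY_i)}$$

at the complete cases, and $\hat\pi=1/2$ elsewhere. Assumptions 1 and 2 hold, and $\sup|\hat\pi-\pi|=O(n^{-1/3})$. The bivariate regression functions are constant, so both conditions in (6) hold. However, (A.10) gives

$$n^{1/3}U(0)=P_n(wX^2Y^2)+o_p(1)\to1/9$$

in probability. Hence $n^{1/3}\hat\beta_{\hat\pi,\rm all}\to1/3$ in probability, and the estimator is not $\sqrt n$-consistent.
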